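# The Cost of Translating into LIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIO is a fragment of linear temporal logic (LTL) with the expressive power of almost linear Büchi automata (ALBA). We ask how large a LIO formula must be for a property that is expressible in LIO but is given in another form. With size measured by the number of distinct subformulae, the cost is polynomial for deterministic parity automata and for generalized Carton–Michel automata, and singly exponential for LTL. An exponential is unavoidable for LTL and for nondeterministic Büchi automata, even with one atomic proposition. Our translation does not construct an ALBA. For deterministic parity automata, we show that such an intermediate step can require exponential size.

## 1 Introduction

An LTL model checker usually turns the negated specification into a Büchi automaton and searches its product with the system. Automata of a simple shape leave room for specialized algorithms. With this motivation, Babiak, Řehák and Strejček [1] introduced *almost linear Büchi automata* (ALBA) and the LTL fragment *LIO*, and proved them expressively equivalent. They also reported that the negations of 89% of the properties in the Specification Patterns collection can be expressed in LIO.

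LIO is a syntactic fragment, and a property expressible in it need not be written in it. The property may come as an unrestricted LTL formula or as an automaton. How can one find a LIO formula for it, and how large does that formula have to be?

We measure formulae by the number of distinct subformulae and assume that automata are given by explicit transition tables. Our results are the following.

- A deterministic parity automaton or a generalized Carton–Michel automaton can be translated **in polynomial time** into a LIO formula that defines a subset of its language. The formula defines the whole language whenever any LIO formula does (Theorem 7).
- Consequently, an LTL formula of size $n$ that has a LIO equivalent has one of size $2^{O(n)}$, computable in time $2^{O(n)}$ (Corollary 8).
- This is optimal up to the constant in the exponent, already for one atomic proposition. The same lower bound holds for $n$-state Büchi automata (Theorem 9).

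The obvious approach would be to build an ALBA and apply the translation from ALBA to LIO of [1]. This cannot give the first result, since the smallest ALBA may be exponentially larger than the deterministic automaton (Theorem 10). We instead express in LIO that a transition system for the complement has *no* run. In a suitable such system, overlapping partial runs can be glued together, so a formula of polynomial depth can detect the absence of a run.

**Related work.** Bojańczyk [2] and Diekert and Kufleitner [5] showed that definability by linear Büchi automata, a proper subclass of ALBA, is decidable. Ehlers [6] gave a translation of LTL into very weak automata for the cases where one exists. Preugschat and Wilke [11] used Carton–Michel automata to decide expressibility in fragments given by sets of modalities; LIO is not such a fragment. With full LTL as the target, Boker, Lehtinen and Sickert [3] translate counter-free deterministic automata into formulae of doubly exponential depth and triply exponential length. We know of no earlier size bounds for translating LTL or deterministic automata into LIO.

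Several of our tools are known. Condition (P1) below is a form of the inequality of Pin and Weil [10] for level 3/2 of the Straubing–Thérien hierarchy. Condition (P2) is openness in the strict alphabetic topology of [5]. The resulting characterization of LIO is an analogue of [5, Theorem 4.2]; our contribution lies in the size bounds. Induction on the alphabet with cuts at first occurrences of letters goes back to Thérien and Wilke [12] and Wilke [13], and the factorization we use is Hébrard's arch factorization [8].

Section 2 recalls LIO and proves two pumping properties. Section 3 defines the automata and introduces saturated systems. The two steps of the translation occupy Section 4 (automata → systems) and Section 5 (systems → LIO). Section 6 contains the lower bounds, and Section 7 lists what remains open.

## 2 Linear temporal logic (LTL)

We use LTL with the modalities $\mathsf F,\mathsf G,\mathsf X,\mathsf U$ and the usual semantics on infinite words over $\Sigma=2^{AP'}$, where $AP'$ is a finite set of atomic propositions. We put $k=|\Sigma|$. The fragment $\mathrm{LTL}(\mathsf F,\mathsf G)$ uses only the modalities $\mathsf F$ and $\mathsf G$, and $\mathrm{LTL}()$ uses none. A letter $a\in\Sigma$ also stands for an $\mathrm{LTL}()$ formula satisfied by this letter only.

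The *size* $|\varphi|$ of a formula is the number of its distinct subformulae, and algorithms store equal subformulae once. The *length* of $\varphi$ is the number of nodes of its syntax tree. Its *depth* is the nesting depth of modalities, which is at most its size.

For a word $w=w(0)w(1)\dots$, we write $w_i$ for the suffix starting at position $i$, and $w[i,j)$ for $w(i)\dots w(j-1)$. The set of letters occurring in $w$ is $\mathrm{alph}(w)$, and the set of those occurring infinitely often is $\inf(w)$. For nonempty $B\subseteq\Sigma$, let
$$\mathrm{Inf}(B)=\{w\in\Sigma^\omega\mid \mathrm{alph}(w)=\inf(w)=B\}.$$

A nonempty finite word $y$ is *$m$-rich*, where $m\ge1$, if $y=y_1\dots y_m$ with $\mathrm{alph}(y_t)=\mathrm{alph}(y)$ for every block $y_t$. Deleting a prefix of the first block of an $(m+1)$-rich word leaves an $m$-rich word with the same alphabet.

### 2.1 The LIO fragment

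The fragment LIO of [1] is given by the grammar
$$\varphi::=\psi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\alpha\,\mathsf U\,\varphi$$
with $\psi\in\mathrm{LTL}(\mathsf F,\mathsf G)$ and $\alpha\in\mathrm{LTL}()$. We consider two conditions on a language $L\subseteq\Sigma^\omega$.

- **(P1)** There is $\rho\ge1$ such that $uf^\rho w\in L$ implies $uf^\rho sf^\rho w\in L$, for all $u\in\Sigma^*$, $f\in\Sigma^+$, $s\in\mathrm{alph}(f)^*$ and $w\in\Sigma^\omega$.
- **(P2)** If $w\in L$, then $x\cdot\mathrm{Inf}(\inf(w))\subseteq L$ for all sufficiently long prefixes $x$ of $w$.

The first lemma is a quantitative form of (P1), which we also need for a lower bound.

**Lemma 1.** *Let $\varphi$ be a LIO formula of depth at most $d$, let $y$ be $(d+1)$-rich, and let $s\in\mathrm{alph}(y)^*$. Then $uyw\models\varphi$ implies $uysyw\models\varphi$ for all $u\in\Sigma^*$ and $w\in\Sigma^\omega$.*

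*Proof.* Let $B=\mathrm{alph}(y)$ and let $y_1,\dots,y_{d+1}$ be the blocks of $y$.

We first claim that, for $z,z'\in B^*$, the words $uzyw$ and $uz'yw$ agree on all $\mathrm{LTL}(\mathsf F,\mathsf G)$ formulae of depth at most $d$, provided they begin with the same letter. We write $\mathsf G$ as $\neg\mathsf F\neg$ and use induction on the formula. Only $\mathsf F\chi$ needs an argument. Suppose that $\chi$ holds at some position of $uzyw$.

- If the position is in $u$, the induction hypothesis gives $\chi$ at the same position of $uz'yw$.
- If it is in $yw$, the corresponding suffix is a suffix of both words.
- If it is in $z$ and carries the letter $a$, choose an occurrence of $a$ in the block $y_1$ of $uz'yw$. Both suffixes begin with $a$ and belong to $B^*y_2\dots y_{d+1}w$. The induction hypothesis for depth $d-1$ applies.

By symmetry, the claim follows. With $z=\varepsilon$ and $z'=ys$, it proves the lemma for $\mathrm{LTL}(\mathsf F,\mathsf G)$.

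We continue by induction on the LIO formula. Conjunction and disjunction are immediate. Let $\varphi$ be $\mathsf X\chi$ or $\alpha\,\mathsf U\,\chi$, witnessed in $uyw$ by $\chi$ at position $i$.

If $i\le|u|$, the induction hypothesis gives $\chi$ at position $i$ of $uysyw$. If $|u|<i\le|uy_1|$, write $y=y'y''$ with $|uy'|=i$. The two suffixes at $i$ are $y''w$ and $y''(sy')y''w$. As $y''$ is $d$-rich with alphabet $B$, the induction hypothesis applies again. In both cases the letters before $i$ are unchanged.

If $i>|uy_1|$, then $\varphi=\alpha\,\mathsf U\,\chi$ and all letters of $B$ satisfy $\alpha$. Hence position $i+|ys|$ is a witness in $uysyw$. ∎

**Lemma 2.** *Every LIO-definable language satisfies (P1) and (P2).*

*Proof.* Lemma 1 gives (P1) with $\rho=d+1$.

For (P2), let $w',w''\in\mathrm{Inf}(B)$. If $uw'$ and $uw''$ begin with the same letter, they agree on all $\mathrm{LTL}(\mathsf F,\mathsf G)$ formulae. This follows by induction on the formula: a witness for $\mathsf F\chi$ in $u$ is matched by the same position, and a witness in $w'$ by any position of $w''$ with the same letter.

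This proves (P2) for $\mathrm{LTL}(\mathsf F,\mathsf G)$, since all sufficiently late suffixes of $w$ lie in $\mathrm{Inf}(\inf(w))$. The condition is preserved by $\wedge$ and $\vee$. For $\mathsf X\chi$ and $\alpha\,\mathsf U\,\chi$, take a witness position $i$ and apply the condition for $\chi$ to $w_i$. ∎

## 3 Automata

An *almost linear Büchi automaton* (ALBA) is a Büchi automaton (BA) with two properties. Each non-terminal strongly connected component has one state. For each terminal component there is a formula $\mathsf G\alpha_0\wedge\bigwedge_i\mathsf{GF}\alpha_i$, with $\alpha_0,\alpha_i\in\mathrm{LTL}()$, that defines the language of every state of the component.

A *deterministic parity automaton* (DPA) has an initial state $q_0$, a total transition function $(q,a)\mapsto q\cdot a$, and a priority for each state. It accepts a word if the least priority visited infinitely often is even.

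A *generalized Carton–Michel automaton* (GCMA) has a total reverse transition function $(a,q)\mapsto a\cdot q$, a set $I$ of initial states, and a family of final sets of states. A run on $w$ is a sequence with $q_i=w(i)\cdot q_{i+1}$ for all $i$. It is *final* if it visits each final set infinitely often. Every word $w$ must have exactly one final run. We denote its first state by $\tau(w)$, and $w$ is accepted if $\tau(w)\in I$. Thus $\tau(xw)=x\cdot\tau(w)$.

We use two known facts.

- The standard tableau of an LTL formula $\varphi$ is an equivalent GCMA with $2^{O(|\varphi|)}$ states and $O(|\varphi|)$ final sets [11, Section 2.8]. Over the propositions of $\varphi$, it is computable in time $2^{O(|\varphi|)}$.
- Every BA with $n$ states has an equivalent GCMA with one final set and at most $(12n)^n$ states [4].

### 3.1 Saturated systems

The following notion lets us treat DPA and GCMA together.

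**Definition 3.** A *system* consists of a finite set $Q$ of states, transitions $r\xrightarrow{a}z$, and languages $K_r\subseteq\Sigma^\omega$ for $r\in Q$, such that
$$aw\in K_r\iff w\in K_z\text{ for some transition }r\xrightarrow{a}z .$$
We write $r\xrightarrow{x}z$ if there is a path labelled $x$ from $r$ to $z$. A state $r$ is *$B$-live* if $K_r\cap\mathrm{Inf}(B)\ne\emptyset$. The system is *$T$-saturated* if the following hold.

- **(S1)** If $y$ is $T$-rich, $s\in\mathrm{alph}(y)^*$ and $r\xrightarrow{ysy}z$, then $r\xrightarrow{y}z$.
- **(S2)** If $w\in\mathrm{Inf}(B)$ and every prefix of $w$ labels a path from $r$ to a $B$-live state, then $w\in K_r$.

A state is *$B$-reachable* from $r$ if it is reached by a path labelled by a word of $B^*$. If a $B$-live state is $B$-reachable from $r$, then $r$ is $B$-live.

A *liveness circuit* is a Boolean circuit with an input for each letter and an output for each state. Given a nonempty set $B$, it outputs the set of $B$-live states. Our translation uses only the transitions of a system and a liveness circuit.

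## 4 Translation automata → systems

Let $A$ be a DPA or a GCMA accepting $L$. We delete the unreachable states of a DPA, and the states of a GCMA that are not of the form $\tau(w)$. Let $Q$ be the set of remaining states and $N=|Q|$. For a DPA, let $L_q$ be the language accepted from $q$.

We define a preorder $\le$ on $Q$, a system on $Q$, and a set $R\subseteq Q$.

| | DPA | GCMA |
|---|---|---|
| $q\le r$ iff | $L_q\subseteq L_r$ | $u\cdot q\in I$ implies $u\cdot r\in I$ for all $u\in\Sigma^*$ |
| $r\xrightarrow{a}z$ iff | $r\cdot a\le z$ | $a\cdot z\le r$ |
| $K_r$ | $\Sigma^\omega\setminus L_r$ | $\{w : \tau(w)\le r\}$ |
| $R$ | $\{q_0\}$ | $Q\setminus I$ |

In both cases letters act monotonically with respect to $\le$. It follows that the table defines a system. It also follows that, for nonempty $x$, the relation $r\xrightarrow{x}z$ means $r\cdot x\le z$ for a DPA and $x\cdot z\le r$ for a GCMA. Finally,
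$$\Sigma^\omega\setminus L=\bigcup_{r\in R}K_r. \tag{1}$$

**Lemma 4.** *The transitions of this system and a liveness circuit are computable from $A$ in polynomial time. If $L$ satisfies (P1) and (P2), then the system is $N^2$-saturated.*

*Proof.* The preorder is computed by language inclusion tests for a DPA, and by reachability on pairs of states for a GCMA. Both take polynomial time.

To test $B$-liveness, restrict the transition graph of $A$ to letters of $B$. In a DPA, $r$ is $B$-live iff it reaches a closed walk that uses all letters of $B$ and has odd least priority. In a GCMA, $r$ is $B$-live iff some $q\le r$ reaches a closed walk that uses all letters of $B$ and visits all final sets. These conditions are decided in polynomial time by computing strongly connected components. The standard simulation of algorithms by circuits gives a liveness circuit.

*Condition (S1).* Let $T=N^2$, and let $y=y_1\dots y_T$ be $T$-rich and $s\in\mathrm{alph}(y)^*$.

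For a DPA, it suffices to show $r\cdot y\le r\cdot ysy$. For $0\le t\le T$ put
$$p_t=r\cdot y_1\dots y_t,\qquad p'_t=r\cdot ys\,y_1\dots y_t .$$
There are $t<t'$ with $(p_t,p'_t)=(p_{t'},p'_{t'})$. The word $f=y_{t+1}\dots y_{t'}$ fixes both $p_t$ and $p'_t$, and $\mathrm{alph}(f)=\mathrm{alph}(y)$. Moreover, $p'_t=p_t\cdot s'$ for $s'=y_{t+1}\dots y_T\,s\,y_1\dots y_t$. Since $p_t$ is reachable, (P1) gives
$$p_t=p_t\cdot f^\rho\le p_t\cdot f^\rho s'f^\rho=p'_t .$$
Hence $p_T\le p'_T$, as required.

For a GCMA, it suffices to show $y\cdot z\le ysy\cdot z$. Put
$$p_t=y_{t+1}\dots y_T\cdot z,\qquad p'_t=y_{t+1}\dots y_T\,sy\cdot z,$$
and choose $t,t',f,s'$ as before. Now $p'_t=s'\cdot p_t$. Since $p_t=\tau(w)$ for some $w$, (P1) gives
$$p_t=f^\rho\cdot p_t\le f^\rho s'f^\rho\cdot p_t=p'_t .$$
Hence $p_0\le p'_0$, as required.

*Condition (S2).* Let $w\in\mathrm{Inf}(B)$.

For a DPA, suppose $w\notin K_r$ and choose $u$ with $q_0\cdot u=r$. Applying (P2) to $uw\in L$, we get a nonempty prefix $x$ of $w$ with $\mathrm{Inf}(B)\subseteq L_{r\cdot x}$. Then no state $z$ with $r\xrightarrow{x}z$ is $B$-live.

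For a GCMA, recall that $L$ has finitely many quotients $u^{-1}L$. For each quotient containing $w$, choose a representative $u$ and apply (P2) to $uw$. We obtain one nonempty prefix $x$ of $w$ such that $uw\in L$ implies $ux\cdot\mathrm{Inf}(B)\subseteq L$ for all $u$. Thus $\tau(w)\le x\cdot\tau(w')$ for all $w'\in\mathrm{Inf}(B)$. Now let $r\xrightarrow{x}z$ with $z$ being $B$-live, and choose $w'\in\mathrm{Inf}(B)$ with $\tau(w')\le z$. Then
$$\tau(w)\le x\cdot\tau(w')\le x\cdot z\le r,$$
so $w\in K_r$. ∎

## 5 Translation systems → LIO

Fix a system with $N$ states and a liveness circuit. We want a LIO formula expressing $w\notin K_r$. We construct it together with formulae that exclude finite paths.

### 5.1 The formulae

A *goal* $\gamma$ is either the symbol $\omega$ or a pair $(b,e)\in\Sigma\times Q$.

- For $\gamma=\omega$, every word $w$ is *admissible*. Its *segment* is $w$ itself, and all $i\ge0$ are *segment positions*. A state $r$ *attains* $\gamma$ on $w$ if $w\in K_r$.
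- For $\gamma=(b,e)$, a word $w$ is admissible if it contains $b$. Its segment is the prefix $x$ before the first $b$, and the segment positions are $0,\dots,|x|$. A state $r$ attains $\gamma$ on $w$ if $r\xrightarrow{xb}e$.

If $i$ is a segment position, then $w_i$ is admissible and
$$r\text{ attains }\gamma\text{ on }w\iff\text{some }z\text{ with }r\xrightarrow{w[0,i)}z\text{ attains }\gamma\text{ on }w_i. \tag{2}$$

Let $B^\gamma(w)$ be the alphabet of the segment. A segment position $i$ is *full* if $B^\gamma(w_i)=B^\gamma(w)$. The full positions form an interval starting at $0$.

For each goal we use the following auxiliary formulae.

| | $\gamma=\omega$ | $\gamma=(b,e)$ |
|---|---|---|
| $\beta^\gamma$ | $\mathit{tt}$ | $\neg b$ |
| $\mathit{in}^\gamma_a$ | $\mathsf Fa$ | $\neg b\,\mathsf U\,(a\wedge\neg b)$ |
| $\mathit{out}^\gamma_a$ | $\mathsf G\neg a$ | $\neg a\,\mathsf U\,b$ |

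On an admissible word $w$, the formula $\mathit{in}^\gamma_a$ says that $a\in B^\gamma(w)$, and $\mathit{out}^\gamma_a$ says the opposite. A formula $\beta^\gamma\,\mathsf U\,\chi$ says that $\chi$ holds at some segment position.

Let $\mathit{sep}^\gamma_0(r,z)$ be $\mathit{tt}$ if $r\ne z$, and $\neg\mathit{tt}$ otherwise. Put
$$\mathit{sep}^\gamma_{t+1}(r,z)=\mathit{sep}^\gamma_t(r,z)\wedge\bigwedge_{z'\xrightarrow{a}z}\big(\mathit{sep}^\gamma_t(r,z')\vee\mathit{out}^\gamma_a\big).$$
Then $\mathit{sep}^\gamma_N(r,z)$ says that $z$ is not $B^\gamma(w)$-reachable from $r$.

The main formulae $\nu^\gamma_d(r)$ certify that $r$ does not attain $\gamma$. For $d=0$ there are two cases.

- The formula $\nu_0^{(b,e)}(r)$ is $\neg\mathit{tt}$ if $r\xrightarrow{b}e$, and $b$ otherwise.
- The formula $\nu^\omega_0(r)$ is $\neg\mathit{live}_r\wedge\bigwedge_{a\in\Sigma}(\mathsf G\neg a\vee\mathsf{GF}a)$. Here $\mathit{live}_r$ is output $r$ of the liveness circuit, with $\mathsf{GF}a$ substituted for input $a$. This $\mathrm{LTL}(\mathsf F,\mathsf G)$ formula says that the word lies in $\mathrm{Inf}(B)$ for some $B$ and that $r$ is not $B$-live.

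The recursive step is
$$\nu^\gamma_{d+1}(r)=\nu^\gamma_d(r)\ \vee\ \mathit{Jump}\ \vee\ \bigvee_{c\in\Sigma}\mathit{Split}_c,$$
where
$$\begin{aligned}
\mathit{Split}_c&=\mathit{in}^\gamma_c\wedge\bigwedge_{z\in Q}\Big(\nu_d^{(c,z)}(r)\vee\big(\neg c\,\mathsf U\,(c\wedge\mathsf X\,\nu^\gamma_d(z))\big)\Big),\\
\mathit{Jump}&=(\beta^\gamma\,\mathsf U\,\chi)\wedge\bigwedge_{a\in\Sigma}\Big(\mathit{out}^\gamma_a\vee\big(\beta^\gamma\,\mathsf U\,(\chi\wedge\mathit{in}^\gamma_a)\big)\Big),\\
\chi&=\bigwedge_{z\in Q}\big(\mathit{sep}^\gamma_N(r,z)\vee\nu^\gamma_d(z)\big).
\end{aligned}$$
All these formulae are in LIO, and $\nu^\gamma_d(r)$ implies $\nu^\gamma_{d+1}(r)$.

The formula $\mathit{Split}_c$ cuts the segment after the first $c$. For each possible state at the cut, it excludes one of the two parts of the path. As for $\mathit{Jump}$, on admissible words we have
$$\mathit{Jump}\text{ holds}\iff\chi\text{ holds at some full position.} \tag{3}$$
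The implication from right to left is immediate. Conversely, assume $\mathit{Jump}$ and take the first segment position $i$ satisfying $\chi$. Each letter of $B^\gamma(w)$ belongs to $B^\gamma(w_j)$ for some segment position $j\ge i$. Hence $i$ is full.

Equivalence (3) lets us work with the alphabet of a segment without listing the $2^k$ possible alphabets. This matters for LTL, where $k$ can itself be exponential.

### 5.2 Correctness

**Lemma 5.** *If $w$ is admissible for $\gamma$ and $w\models\nu^\gamma_d(r)$, then $r$ does not attain $\gamma$ on $w$.*

*Proof.* We use induction on $d$. The case $d=0$ follows from the definitions. Suppose that $r$ attains $\gamma$ on $w$. By the induction hypothesis, $\nu^\gamma_d(r)$ is false. We show that the other disjuncts of $\nu^\gamma_{d+1}(r)$ are false too.

If $c\notin B^\gamma(w)$, then $\mathit{Split}_c$ is false. Otherwise, let $i$ be the position following the first $c$ and take $z$ from (2). Then $r$ attains $(c,z)$ on $w$, and $z$ attains $\gamma$ on $w_i$. By the induction hypothesis, the conjunct of $\mathit{Split}_c$ for $z$ is false.

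Now let $i$ be any full position and take $z$ from (2). This state is $B^\gamma(w_i)$-reachable from $r$ and attains $\gamma$ on $w_i$. Hence $\chi$ is false at $i$. By (3), $\mathit{Jump}$ is false. ∎

**Lemma 6.** *Let the system be $T$-saturated and put $D=(T+2)(k+1)N$. If $w$ is admissible for $\gamma$ and $w\not\models\nu^\gamma_D(r)$, then $r$ attains $\gamma$ on $w$.*

*Proof.* Given a triple $(\gamma,w,r)$, let $B=B^\gamma(w)$ and let $H$ be the set of states $B$-reachable from $r$. Define the *rank* of the triple as
$$m=N|B|+|H|.$$
We have $1\le m\le(k+1)N$. Since $1\le|H|\le N$, a triple with fewer letters in its segment always has smaller rank.

We prove by induction on $m$ that $r$ attains $\gamma$ on $w$ whenever $w\not\models\nu^\gamma_d(r)$ for some $d\ge(T+2)m$.

If $B=\emptyset$, then $\gamma=(b,e)$ and $w(0)=b$. As $\nu^\gamma_0(r)$ is false, we have $r\xrightarrow{b}e$.

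Let $B\neq\emptyset$, and let $C\subseteq H$ consist of the states of $H$ from which $r$ is $B$-reachable. The disjunct $\mathit{Jump}$ of $\nu^\gamma_d(r)$ is false. By (3), for every full position $i$ there is a state
$$r_i\in H\quad\text{with}\quad w_i\not\models\nu^\gamma_{d-1}(r_i).$$
We may take $r_0=r$.

*Step 1: local paths.* We claim that every full position $i$ satisfies at least one of the following.

- **(a)** The state $r_i$ attains $\gamma$ on $w_i$.
- **(b)** For some full position $j>i$, the word $w[i,j)$ is $(T+1)$-rich with alphabet $B$ and labels a path from $r_i$ to a state of $C$.

Starting from $(i_0,z_0)=(i,r_i)$, we construct segment positions $i_t$ and states $z_t$, for $t\le T+1$, such that
$$r_i\xrightarrow{w[i,i_t)}z_t\qquad\text{and}\qquad w_{i_t}\not\models\nu^\gamma_{d-1-t}(z_t).$$
Throughout, $d-1-t\ge(T+2)(m-1)$, so the induction hypothesis is available for triples of smaller rank.

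If $i_t$ is not full, then $(\gamma,w_{i_t},z_t)$ has a smaller alphabet. If $i_t$ is full and $z_t\notin C$, then only states of $H\setminus\{r\}$ are $B$-reachable from $z_t$. In either case the rank is smaller than $m$. So $z_t$ attains $\gamma$ on $w_{i_t}$, and (a) follows from (2).

Otherwise $i_t$ is full and $z_t\in C$. If $t\le T$, let $c$ be the letter of $B$ whose first occurrence in $w_{i_t}$ comes last, and let $i_{t+1}$ be the position following that occurrence. Then $w[i_t,i_{t+1})$ has alphabet $B$. At position $i_t$, the formula $\mathit{in}^\gamma_c$ is true and the disjunct $\mathit{Split}_c$ of $\nu^\gamma_{d-1-t}(z_t)$ is false. Hence some state $z_{t+1}$ satisfies
$$w_{i_t}\not\models\nu_{d-2-t}^{(c,z_{t+1})}(z_t)\qquad\text{and}\qquad w_{i_{t+1}}\not\models\nu^\gamma_{d-2-t}(z_{t+1}).$$
The segment of $w_{i_t}$ for the goal $(c,z_{t+1})$ has alphabet $B\setminus\{c\}$. The induction hypothesis therefore gives a path from $z_t$ to $z_{t+1}$ labelled $w[i_t,i_{t+1})$, and the construction continues.

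If it reaches $t=T+1$ with $i_t$ full and $z_t\in C$, then (b) holds. This proves the claim.

*Step 2: gluing.* Suppose that (b) holds for $i$ and $j$. We claim that, for every state $z$,
$$r_{i+1}\xrightarrow{w[i+1,j)}z\quad\text{implies}\quad r_i\xrightarrow{w[i,j)}z. \tag{4}$$
The word $y=w[i+1,j)$ is $T$-rich with alphabet $B$. By (b), there is a path $r_i\xrightarrow{w(i)}p\xrightarrow{y}p'$ with $p'\in C$. Some word $s\in B^*$ leads from $p'$ through $r$ to $r_{i+1}$. Thus $p\xrightarrow{ysy}z$, and (S1) gives $p\xrightarrow{y}z$. This proves (4).

*Step 3: finitely many full positions.* In this case we prove (a) for all full positions by downward induction. At the last one, (b) is impossible, so (a) holds.

At an earlier position $i$, we may assume (b), with endpoint $j$. The state $r_{i+1}$ attains $\gamma$ on $w_{i+1}$. By (2), it has a path labelled $w[i+1,j)$ to a state attaining $\gamma$ on $w_j$. By (4) and (2), $r_i$ attains $\gamma$ on $w_i$. For $i=0$ this is the desired conclusion.

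*Step 4: infinitely many full positions.* Now $\gamma=\omega$, all positions are full, and every suffix of $w$ lies in $\mathrm{Inf}(B)$. Since $w_i\not\models\nu^\omega_0(r_i)$, every $r_i$ is $B$-live. In particular $r$ is $B$-live, and hence so is every state of $C$.

Fix $n$. We show by downward induction on $i\le n$ that $w[i,n)$ labels a path from $r_i$ to a $B$-live state. This is clear for $i=n$. For $i<n$ there are three cases.

- If (a) holds, then (2) gives a path to a state $z$ with $w_n\in K_z$. This state is $B$-live.
- If (b) holds with $j\ge n$, consider the state at position $n$ on the path in (b). A state of $C$ is $B$-reachable from it, so it is $B$-live.
- If (b) holds with $j<n$, take the path already obtained for $r_{i+1}$ and replace its part up to position $j$ using (4).

Thus every prefix of $w$ labels a path from $r$ to a $B$-live state. By (S2), $w\in K_r$. ∎

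### 5.3 The resulting translation

There are $kN+1$ goals. The formulae $\mathit{sep}$ contribute $O(kN^4)$ subformulae per goal, and each $\nu^\gamma_{d+1}(r)$ adds $O(kN)$ subformulae. For $T=N^2$, all formulae with $d\le D$ together have size $O(k^3N^6)$, plus a term linear in the size of the liveness circuit.

**Theorem 7.** *Given a DPA or a GCMA accepting a language $L$, one can compute in polynomial time a LIO formula $\psi$, with shared subformulae, such that $L(\psi)\subseteq L$. The following are equivalent.*

1. *$L$ is LIO-definable.*
2. *$L$ satisfies (P1) and (P2).*
3. *$L(\psi)=L$.*

*Proof.* Construct the system of Section 4, put $T=N^2$, and let
$$\psi=\bigwedge_{r\in R}\nu^\omega_D(r).$$
Lemma 4 and the count above give the time bound. Equation (1) and Lemma 5 give $L(\psi)\subseteq L$.

The first statement implies the second by Lemma 2. The second implies the third by Lemmas 4 and 6 and equation (1). The third trivially implies the first. ∎

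The two facts on GCMA from Section 3 now give the following. For the first part, note that the alphabet over the propositions of $\varphi$ has at most $2^{|\varphi|}$ letters.

**Corollary 8.**

1. *Given an LTL formula $\varphi$, one can compute in time $2^{O(|\varphi|)}$ a LIO formula of size $2^{O(|\varphi|)}$ that implies $\varphi$. It is equivalent to $\varphi$ whenever $\varphi$ has a LIO equivalent.*
2. *If a BA with $n$ states over $k$ letters accepts a LIO-definable language, then this language has a LIO formula of size $2^{O(n\log n)}\cdot k^{O(1)}$.*

In particular, LIO-definability is decidable: it suffices to test the output for equivalence with the input. By [1], this also decides whether an equivalent ALBA exists.

## 6 Lower bounds

### 6.1 LTL and Büchi automata

**Theorem 9.** *For every $n\ge2$ there is a LIO-definable language $L_n$ over one atomic proposition that has an LTL formula of size $O(n)$ and a BA with $O(n)$ states, while every LIO formula for it has depth, and hence size, at least $\lfloor2^n/(n+1)\rfloor$.*

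*Proof.* Identify the letters with the truth values $0,1$ of a proposition $p$. We use a shift register sequence of maximal period [7]. This is a binary sequence $v$ of period $2^n-1$ that satisfies a recurrence
$$v(i+n)=\bigoplus_{j\in J}v(i+j),\qquad J\subseteq\{0,\dots,n-1\},$$
and whose factors $v[i,i+n)$, for $0\le i<2^n-1$, are exactly the words of length $n$ other than $0^n$. Shift $v$ so that the first occurrence of $1^n$ starts at $\ell=2^n-2$. Let
$$x=v[0,\ell+2n),\qquad L_n=\Sigma^\omega\setminus x\Sigma^\omega .$$
The language is defined by a disjunction of formulae $\mathsf X^ip$ and $\mathsf X^i\neg p$, so it is LIO-definable.

Let $\mathit{init}$ say that the word begins with $v[0,n)$, and let $\mathit{ok}$ say that the recurrence holds for $i=0$. Both formulae have size $O(n)$. The language $x\Sigma^\omega$ is defined by
$$\mathit{init}\wedge\Big(\mathit{ok}\ \mathsf U\bigwedge_{j<n}\mathsf X^j(p\wedge\mathit{ok})\Big).$$
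Indeed, a witness $i$ forces agreement with $v$ on $[0,i+2n)$ and an occurrence of $1^n$ at $i$, so $i\ge\ell$. Conversely, $\ell$ is a witness in every word of $x\Sigma^\omega$. The negation of this formula defines $L_n$.

Likewise, $w\in L_n$ iff $w\not\models\mathit{init}$, or $w_i\not\models\mathit{ok}$ for some $i$ such that $w[0,i)$ does not contain $1^n$. A BA checks the first alternative with $O(n)$ states. For the second, it counts trailing ones up to $n-1$, guesses $i$, and checks a parity on the next $n+1$ letters. This also takes $O(n)$ states.

Write $x=ya$ with $a$ a letter, and let $\bar a$ be the other letter. Every factor of $v$ of length $n+1$ contains both letters, since $0^n$ never occurs and consecutive factors of length $n$ differ. As $|y|\ge2^n$, the word $y$ is $m$-rich for $m=\lfloor2^n/(n+1)\rfloor$. We have
$$y\bar a^\omega\in L_n\qquad\text{and}\qquad yay\bar a^\omega\notin L_n.$$
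By Lemma 1, no LIO formula of depth less than $m$ defines $L_n$. ∎

### 6.2 Intermediate ALBA and formula length

The next example shows that the polynomial bound of Theorem 7 cannot be obtained through ALBA, and that it requires sharing of subformulae.

**Theorem 10.** *Let $k\ge4$ be a power of two. There is a DPA with $2k+2$ states over $k$ letters whose language is LIO-definable, but for which every equivalent ALBA has at least $2^{k-1}$ states and every equivalent LIO formula has length at least $2^{k-1}-1$.*

*Proof.* Number the letters $1,\dots,k$. A *stutter* is a pair of equal adjacent letters. The DPA has an initial state, states $s_a$ and $m_a$ for all letters $a$, and a sink. On a letter $c$ it moves as follows.

- From the initial state it goes to $s_c$.
- From $s_a$ it goes to $s_c$ if $c\ne a$, and to $m_a$ if $c=a$.
- From $m_a$ it goes to $m_{\max(a,c)}$ if $c\ne a$, and to the sink if $c=a$.

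The states $m_a$ have priority $1$, and all others have priority $0$. So the automaton waits for the first stutter, then tracks the greatest letter read from there on and waits for it to repeat. Let $L$ be its language.

*Definability.* We verify (P1) with $\rho=4$. Let $f\in\Sigma^+$ have greatest letter $g$. If $a>g$, all words over $\mathrm{alph}(f)$ fix $m_a$. If $a\le g$, then $ff$ leads from $m_a$ to the sink. Let $q$ and $q'$ be the states reached by $uf^4$ and $uf^4sf^4$.

- If $uf^4$ contains a stutter, so does $uf^2$. Then $q$ is the sink or some $m_a$ with $a>g$, and $q'=q$.
- If $uf^4sf^4$ contains no stutter, then $q'=q$ as well.
- Otherwise, the first stutter ends in $s$ or at the letter following $s$. After $uf^4sf$ the automaton is in the sink or in some $m_a$ with $a\le g$. So $q'$ is the sink.

This proves (P1).

For (P2), an accepted word either leads to the sink or has no stutter. The first case is trivial. In the second, consider a stutter-free prefix followed by a word of $\mathrm{Inf}(B)$. If a stutter appears, the automaton enters some $m_a$ with $a\in B$. The greatest letter of $B$ then recurs and drives it to the sink. Hence (P2) holds, and $L$ is LIO-definable by Theorem 7.

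*A word with many sensitive positions.* Define the Zimin words by $Z_1=1$ and $Z_{j+1}=Z_j\,(j+1)\,Z_j$. Every nonempty factor of $Z_j$ contains its greatest letter exactly once. The word
$$w=Z_{k-1}\,k\,(1\,2)^\omega$$
has no stutter, so $w\in L$.

Doubling any of its first $2^{k-1}-1$ letters produces a word outside $L$. After that stutter, the greatest letter read so far is never repeated while it remains the greatest, and the automaton eventually stays in $m_k$.

*ALBA.* Consider an accepting run on $w$ of an ALBA for $L$. If the run stays within one component while reading $w(i)$, then the word with this letter doubled is accepted too. In a non-terminal component the transition is a loop. In a terminal component, the language of every state is closed under doubling the first letter. So each of the first $2^{k-1}-1$ transitions changes the component, and there are at least $2^{k-1}$ states.

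*Length.* If a word satisfies a LIO formula $\varphi$, then the number of positions whose doubling falsifies $\varphi$ is at most the number of occurrences of $\mathsf X$ in $\varphi$. This follows by induction on $\varphi$.

Formulae of $\mathrm{LTL}(\mathsf F,\mathsf G)$ are stutter-invariant [9]. For a disjunction choose a true disjunct, and for a conjunction add the two bounds. An operator $\mathsf X$ adds at most position $0$. For $\alpha\,\mathsf U\,\chi$, doubling a letter before a fixed witness is harmless, and the remaining positions are covered by the bound for $\chi$.

Applied to $w$, this gives at least $2^{k-1}-1$ occurrences of $\mathsf X$. ∎

## 7 Conclusion

When subformulae are shared, a LIO-definable property has a LIO formula of size polynomial in any deterministic parity automaton or generalized Carton–Michel automaton for it. For LTL formulae of size $n$ that have a LIO equivalent, the worst-case size of the smallest equivalent is $2^{\Theta(n)}$. On a property outside LIO, the translation still returns a formula that implies it.

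Two quantitative questions remain open. For Büchi automata over a fixed alphabet with at least two letters, our bounds are $2^{\Omega(n)}$ and $2^{O(n\log n)}$. For LTL, unfolding our formula into a tree gives doubly exponential length, and we do not know whether length singly exponential in the length of the input is always enough.

## References

[1] T. Babiak, V. Řehák, J. Strejček. Almost linear Büchi automata. *EXPRESS 2009*, EPTCS 8, 16–25. Journal version: *Mathematical Structures in Computer Science* 22 (2012), 203–235.

[2] M. Bojańczyk. The common fragment of ACTL and LTL. *FoSSaCS 2008*.

[3] U. Boker, K. Lehtinen, S. Sickert. On the translation of automata to linear temporal logic. *FoSSaCS 2022*. arXiv:2201.10267.

[4] O. Carton, M. Michel. Unambiguous Büchi automata. *Theoretical Computer Science* 297 (2003), 37–81.

[5] V. Diekert, M. Kufleitner. Fragments of first-order logic over infinite words. *Theory of Computing Systems* 48 (2011). Theorem numbers refer to arXiv:0906.2995.

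[6] R. Ehlers. ACTL ∩ LTL synthesis. *CAV 2012*.

[7] S. W. Golomb. *Shift Register Sequences*. Holden-Day, 1967.

[8] J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science* 82 (1991), 35–49.

[9] L. Lamport. What good is temporal logic? *IFIP Congress 1983*.

[10] J.-É. Pin, P. Weil. Polynomial closure and unambiguous product. *Theory of Computing Systems* 30 (1997), 383–422.

[11] S. Preugschat, T. Wilke. Effective characterizations of simple fragments of temporal logic using Carton–Michel automata. *Logical Methods in Computer Science* 9(2), 2013. arXiv:1303.5956.

[12] D. Thérien, T. Wilke. Over words, two variables are as powerful as one quantifier alternation. *STOC 1998*.

[13] T. Wilke. Classifying discrete temporal properties. *STACS 1999*.
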